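# What Distributed Subgradient Optimization Algorithms Reveal to a Malicious Agent: A Complete Invariant

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed optimization is often credited with intrinsic privacy, because each agent hears only its neighbors. In this paper, we classify the networks that a malicious agent can tell apart under the distributed subgradient algorithm. The weights are nonsingular and the objectives are analytic, strictly convex and Lipschitz, but nothing is assumed to be generic. We split the objectives into indecomposable summands, join the summands according to the weights, and reduce the resulting graph by color refinement. We first show that one run with a vanishing dither determines this graph modulo linear terms. Unless two summands differ by a nonzero linear function, the linear terms are determined too, and from a common initial point no strategy learns more. The remaining ambiguities include quantum permutations, which can hide the topology even when all objectives differ. We then show, for weights with positive eigenvalues, that private update times and projection do not prevent discovery modulo linear terms.

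**Keywords:** Privacy preservation, distributed optimization, network identifiability, quantum isomorphism.

## 1 Introduction

In distributed optimization, agents minimize a sum of private objectives by exchanging estimates over a network [1]. Encryption and added noise can protect the objectives, at a price in computation or accuracy. It is therefore natural to ask how much protection the network provides by itself.

Yan et al. [2] studied this question for online learning with known weights. There, a malicious agent can reconstruct all subgradients exactly when all other agents are its neighbors. Lou, Yu and Wang [3] considered fixed objectives and unknown weights. They showed that an agent adjacent to all others can discover the weights under a controllability condition. They also proposed a projected asynchronous algorithm and argued informally that it is private.

Later attacks reach further under additional information or structure. Farokhi et al. [4] treated quadratic objectives. El Mrini et al. [5] attacked distant agents, assuming known weights and gradients that are constant up to noise. Maithripala et al. [6] recovered gradient trajectories in gradient tracking from the weights and all messages. These works do not characterize the networks that produce the same observations.

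In this paper, we give such a characterization. The malicious agent may hear a single link, and it does not know the number of agents, the graph, the weights or the initial states. We show that whenever two networks produce the same messages, there is a *linear* relation between their states that is preserved by the weights and by gradient differences. We then classify these relations. The resulting invariant is the *reduced summand graph* (Theorems 3.1 and 3.2). For indecomposable objectives that are distinct modulo affine functions, it is the whole network. In general it is not: networks on non-isomorphic graphs, with no repeated summand, can be indistinguishable to every strategy (Theorem 3.3).

The closest mathematical work concerns nonlinear identifiability. Albertini and Sontag [7] identified recurrent neural networks with a known activation under generic conditions on the weights. Vizuete and Hendrickx [8] assumed a known graph with every node excited. Vanelli and Hendrickx [9] obtained generic local identifiability from few nodes, with the graph and the nonlinearity known. Here everything is unknown, and symmetric, uncontrollable and homogeneous networks are included. It is classical that equitable partitions produce synchrony [10, 11]. Our contribution is the converse for each fixed choice of objectives, and the finding that summands rather than agents must be partitioned. Quantum isomorphism is due to Atserias et al. [12]. We also use orbits of vector fields [13], the metric entropy of analytic functions [14], and differencing of ridge functions [15].

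The results concern exact observations. They give neither an efficient attack nor robustness to rounding, and they do not cover nonsmooth objectives.

Section 2 introduces the model and the invariant. Sections 3 and 4 treat the synchronous and asynchronous algorithms, and Section 5 concludes.

## 2 Preliminaries and Problem Formulation

### 2.1 The Synchronous Algorithm

There are $N$ regular agents and one malicious agent, which sends $u(k)\in\mathbb R^m$ at time $k$. The regular agents run

$$x_i(k+1)=\sum_{j=1}^N a_{ij}x_j(k)+b_iu(k)-\alpha_k\nabla f_i(x_i(k)),\tag{1}$$

where $A=(a_{ij})$ and $b=(b_i)$ are nonnegative and $A\mathbf 1+b=\mathbf 1$. We call $(A,f_1,\dots,f_N)$ a *network*. The *messages* are the estimates of the *observed* agents $1,\dots,q$, where $q\ge1$. The stepsizes are public and satisfy

$$\alpha_k\to0,\qquad \alpha_{k+1}/\alpha_k\to1,\qquad \alpha_k\ge (k+2)^{-c_0}\ \text{ for some }c_0 .$$

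All networks in this paper satisfy the following two assumptions.

**Assumption 1:** Every regular agent is reachable from the malicious agent and has a path through regular agents to an observed agent. Moreover, $a_{ii}>0$ for all $i$, and $\det A\ne0$.

**Assumption 2:** Each $f_i$ is real analytic and strictly convex, with bounded gradient.

Reachability implies that $A$ has spectral radius less than one.

**Remark 2.1.** In a strongly connected network, the path conditions hold if the malicious agent records all its incoming links. One link suffices if the regular agents form a strongly connected subgraph. The other conditions of Assumption 1 hold whenever $a_{ii}\ge1/2$ for all $i$. Assumption 2 covers logistic and pseudo-Huber regression with features spanning $\mathbb R^m$.

### 2.2 The Summand Graph

Let $P_E$ be the orthogonal projection onto a subspace $E\subset\mathbb R^m$. We say that $E$ *splits* $f$ if $P_E$ commutes with $\nabla^2f(s)$ for all $s$. Equivalently,

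$$f(s)=f(P_Es)+f(s-P_Es)-f(0).$$

We call $f$ *indecomposable* if only $\{0\}$ and $\mathbb R^m$ split it.

**Lemma 2.1.** *Let $f,\tilde f$ satisfy Assumption 2, with Hessians $H,\tilde H$. Suppose $\tilde H(s)M=MH(s)$ for all $s$. Then $M$ and $M^\top$ have the same range $E$, this subspace splits both functions, and $f-\tilde f$ is affine on $E$. If also $\tilde H(s+\delta)M=MH(s)$ for all $s$, then $M\delta=0$.*

*Proof.* The ranges $\tilde E$ of $M$ and $E$ of $M^\top$ are invariant under $\tilde H$ and $H$, respectively. Hence they split $\tilde f$ and $f$.

Suppose $\tilde H(s+\delta)M=\tilde H(s)M$ for all $s$. Then $P_{\tilde E}(\nabla\tilde f(s+\delta)-\nabla\tilde f(s))$ is constant, and it is zero because the gradient is bounded. Strict convexity on $\tilde E$ gives $\delta\perp\tilde E$.

This applies to every $\delta\perp E$, since $MH(s)$ depends only on $P_Es$. Comparing dimensions gives $E=\tilde E$, and the last assertion follows too. Finally, the Hessians of $f|_E$ and $\tilde f|_E$ are similar matrices. Thus $(f-\tilde f)|_E$ is harmonic with bounded gradient, and so is affine. $\square$

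If $P,Q$ project onto subspaces that split $f$, the lemma applies to $M=PQ(I-P)$. Since $M^2=0$, it gives $M=0$, so $P$ and $Q$ commute. Therefore the minimal nonzero subspaces that split $f$ are mutually orthogonal and span $\mathbb R^m$.

**Definition 2.1 (Summand Graph).** The vertices are the pairs $(i,E)$, where $E$ is a minimal subspace of $f_i$. The *label* of $(i,E)$ is the function $f_i|_E-f_i(0)$, together with its domain $E$. The weight that $(i,E)$ receives from $(j,E')$ is $0$ if $E\perp E'$, and $a_{ij}$ otherwise.

A partition of the vertices is *equitable* if any two vertices of one class receive the same total weight from each class. Color refinement produces the coarsest equitable partition on whose classes the labels are constant. The *reduced summand graph* is the quotient by this partition. It retains the labels, the weights, and the classes occupied by each observed agent.

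**Definition 2.2.** A partition of the disjoint union of two summand graphs is *compatible* if

1. it is equitable;
2. labels are constant on classes;
3. each observed agent $o$ and its counterpart $\tilde o$ have the same minimal subspaces $E$, and $(o,E)$ and $(\tilde o,E)$ lie in one class.

It is *weakly compatible* if, in condition 2, labels with the same domain may differ by linear functions.

Every class of such a partition meets both networks. Indeed, this holds for observed classes, it passes to any class from which they receive positive weight, and every vertex has a path to an observed vertex. Since color refinement acts on the two graphs separately, a compatible partition exists exactly when the reduced summand graphs are isomorphic.

When comparing two networks, let $V$ be the disjoint union of their agents. From now on, $A$ denotes the block diagonal weight matrix, acting blockwise on $(\mathbb R^m)^V$, and $b$ denotes the stacked input vector. Put

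$$g_i=\nabla f_i,\quad H_i=\nabla^2f_i,\quad g(x)=(g_i(x_i))_{i\in V},\quad H=Dg,\quad Yx=(x_o-x_{\tilde o})_{o\le q}.$$

For $h\in\mathbb R^V$ and $s\in\mathbb R^m$, we write $hs=(h_is)_{i\in V}$. For a partition $\pi$ whose classes $C$ each have a single subspace $E_C$, define

$$R_\pi=\{x:\ P_Ex_i=P_Ex_j\ \text{ whenever }(i,E)\text{ and }(j,E)\text{ lie in one class}\}.$$

The common values $x_C\in E_C$ are free coordinates on $R_\pi$. We write $j\in C$ for $(j,E_C)\in C$.

**Lemma 2.2.** *A subspace $R$ equals $R_\pi$ for a weakly compatible $\pi$ if and only if*

$$\mathbf 1\mathbb R^m\subset R,\qquad AR\subset R,\qquad YR=0,\qquad g(x)-g(0)\in R\ \text{ for all }x\in R.\tag{2}$$

*In that case, $\pi$ is compatible if and only if $g(0)\in R$.*

*Proof.* On $R_\pi$ we have

$$P_E(Ax)_i=\sum_C\Big(\sum_{j\in C}a_{ij}\Big)P_Ex_C .$$

Hence $AR_\pi\subset R_\pi$ exactly when $\pi$ is equitable. Also, $P_Eg_i(x_i)$ is the gradient of the label of $(i,E)$ at $P_Ex_i$. These facts give the necessity of (2) and the last assertion.

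Conversely, assume (2). Put $(i,E)$ and $(j,E)$ in one class if $P_E(x_i-x_j)=0$ on $R$. Then $R\subset R_\pi$. Since $g(\mathbf 1s)-g(0)\in R$, labels agree on classes up to linear functions. Together with $YR=0$, the same inclusion gives condition 3.

It remains to prove $R_\pi\subset R$. Differentiating (2) shows that the symmetric matrix $H(x)$ preserves $R$ for $x\in R$. So it commutes with the orthogonal projection $\Pi=(\Pi_{ij})$ onto $R$. Translating $x$ by $\mathbf 1(s-x_j)$ yields

$$H_i(s+x_i-x_j)\Pi_{ij}=\Pi_{ij}H_j(s)\qquad(x\in R,\ s\in\mathbb R^m).$$

By Lemma 2.1, the common range of $\Pi_{ij}$ and $\Pi_{ij}^\top$ is a sum of subspaces minimal for both $f_i$ and $f_j$, and $\Pi_{ij}(x_i-x_j)=0$ on $R$. This equality therefore holds on $R_\pi$ as well. Since $\sum_j\Pi_{ij}=I$, every $x\in R_\pi$ satisfies $(\Pi x)_i=\sum_j\Pi_{ij}x_i=x_i$. $\square$

### 2.3 Problem Formulation

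A *probe* is an almost surely bounded random sequence $u$ such that, for some constant $c$, the law of $u(k)$ given its past has density at most $(k+2)^c$.

For example, the malicious agent may follow the algorithm and add independent noise uniform on $(k+2)^{-2}[-1,1]^m$. Such a summable perturbation leaves the usual proofs of optimal convergence intact.

We ask two questions.

(i) Which pairs of networks can produce the same messages under (1)?

(ii) Do private update times and projection prevent the resulting disclosure?

## 3 Network Discovery in the Synchronous Algorithm

Two networks driven by the same input form the joint system

$$x(k+1)=Ax(k)+bu(k)-\alpha_kg(x(k)).\tag{3}$$

A run of (3) is *silent* if $Yx(k)=0$ for all large $k$. We first pass from one silent run to arbitrary inputs. We then construct a subspace satisfying (2), and finally recover the linear terms.

### 3.1 From One Run to All Inputs

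The null set in the next lemma does not depend on the networks.

**Lemma 3.1.** *Almost every realization of a probe has the following property. For every pair of networks with a silent run and every $L$, there are times $k_\nu\to\infty$ such that, if $u(k_\nu),\dots,u(k_\nu+L-1)$ are replaced by any fixed word $w\in\mathbb R^{mL}$, the next $L$ outputs $Yx$ are $O(k_\nu^{-p})$ for every $p$.*

*Proof.* Fix integers $B,M,L$. Consider joint systems and runs such that

- $|V|\le M$ and $\|A^k\|_\infty\le M(1-1/M)^k$;
- all inputs and agent states lie in $[-B,B]^m$;
- each $g_i$ is holomorphic and bounded by $M$ on the complex $1/M$-neighborhood of $Q=[-B-1,B+1]^m$.

Countably many such families cover all cases.

For large $K$, put $\sigma=\exp(-\log^3K)$. Within the family, choose a $\sigma^2$-net for the data $(A,g|_Q,x(K))$, and call its members *models*. Taylor approximation on a fixed finite cover of $Q$ shows that $\exp(\log^{O(1)}K)\le e^{O(K)}$ models suffice.

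Under the same input, the difference $e$ between a system and its model obeys

$$e(k+1)=Ae(k)+O(\alpha_k|e(k)|)+O(\sigma^2).$$

Thus $e=O(\sigma^2)$ on $[K,2K]$. This remains true up to the end of any block of $L$ inputs that is replaced by a word in $[-B,B]^{mL}$.

Divide $[K,2K]$ into $\lfloor K/L\rfloor$ blocks. For a fixed model, let $W_j\subset[-B,B]^{mL}$ consist of the words that keep all outputs in block $j$ at most $\sigma$ in norm. This set depends only on earlier inputs. The probability that, for every $j$, the probe falls in $W_j$ while $W_j$ has volume at most $K^{-cL-1}$ is bounded by

$$(4^{cL}/K)^{\lfloor K/L\rfloor}.$$

By a union bound and the Borel–Cantelli lemma, almost surely this happens for no model once $K$ is large.

For the model of a silent run, the probe falls in every $W_j$. Hence in some block the true outputs are at most $2\sigma$ on a set $W$ of words of volume at least $K^{-cL-1}$. Take the starting times of these blocks as the $k_\nu$.

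Now fix any word $w$. By polar coordinates, some segment of bounded length starting at $w$ meets $W$ in length at least $K^{-O(1)}$. Each output component is holomorphic and uniformly bounded on a complex $\rho$-neighborhood of this segment, with $\rho$ independent of $K$. Some subinterval of length at most $\rho/8$ contains $d=\lceil\log^{3/2}K\rceil$ points of $W$ with gaps at least $K^{-O(1)}$. Lagrange interpolation with Hermite's remainder bounds the output on the concentric disc of radius $\rho/8$ by

$$\sigma K^{O(d)}+O(2^{-d}).$$

This is $O(K^{-p})$ for every $p$. A bounded number of applications of the three circles theorem carries this property to $w$. $\square$

From now on, fix a realization with this property and a silent run.

### 3.2 An Orbit on Which the Messages Agree

Let $\mathcal K=\operatorname{span}\{A^lbs:\ l\ge0,\ s\in\mathbb R^m\}$. The linear system

$$v(t+1)=Av(t)+bw(t)\tag{4}$$

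can be steered between any two points of $\mathcal K$ in $|V|$ steps. Since $\mathbf 1=\sum_{l\ge0}A^lb$, every $\mathbf 1s$ lies in $\mathcal K$.

A *bump* is a finitely supported solution $(v(t))_{t\in\mathbb Z}$ of (4). To each bump we attach the vector field

$$Z_v(y)=\sum_tA^{-t-1}\big[g(A^ty+v(t))-g(A^ty)\big].\tag{5}$$

These fields are analytic and bounded, so their flows are complete. Let $\mathcal O$ be the set of points reached from $0$ by composing finitely many of these flows, and put $R_0=\operatorname{span}\mathcal O$.

For $\tau>0$, let $D_\tau$ act as the scalar $\tau^{-\log|\mu|}$ on the generalized eigenspace of $A$ with eigenvalue $\mu$. This is a real polynomial in $A$, and all the exponents are positive.

**Lemma 3.2.**

(i) *$Y$ vanishes on $\mathcal K$ and on $\mathcal O$.*

(ii) *$A\mathcal O=\mathcal O$. Every analytic function vanishing on $\mathcal O$ also vanishes on $D_\tau\mathcal O$.*

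(iii) *Finitely many linear functionals that are distinct on $R_0$ take distinct values at some point of $\mathcal O$.*

*Proof.* A composition of flows is analytic in the flow times, and any finite subset of $\mathcal O$ lies in the image of one such composition. This proves (iii). Expanding in the flow times also shows that an analytic $\phi$ vanishes on $\mathcal O$ exactly when all iterated Lie derivatives $(Z_1\cdots Z_p\phi)(0)$, $p\ge0$, vanish.

Shifting a bump by $r$ replaces its field $Z$ by $Z^r=A^{-r}Z(A^r\cdot)$. Hence $A\mathcal O=\mathcal O$. On polynomials of degree at most $p$, composition with $D_\tau$ is scalar on each generalized eigenspace of composition with $A$. It is therefore a polynomial in that operator. So each iterated derivative of $\phi\circ D_\tau$ at $0$ is a linear combination of iterated derivatives of the functions $\phi\circ A^r$. This proves (ii).

For (i), note that the distance from $x(k)$ to $\mathcal K$ tends to zero. Apply Lemma 3.1 with length $L+|V|$, pass to a subsequence on which $x(k_\nu)$ converges, and use the first $|V|$ inputs to steer the limit to $0$. Renumber the remaining times as $-L,\dots,0$. We obtain initial states $x_\nu\to0$ and stepsizes $\varepsilon_\nu(1+o(1))$, with $\varepsilon_\nu\to0$, for which every fixed word gives outputs $O(\varepsilon_\nu^p)$ for all $p$. Passing to the limit gives $Y\mathcal K=0$.

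Use the coordinates $y=A^{-t}x(t)$. Suppose a bump $v$ vanishes outside $(t',t'')$. Its input induces a transition map from time $t'$ to time $t''$ of the form

$$F_\nu^v(y)=y-\varepsilon_\nu\sum_{t=t'}^{t''-1}A^{-t-1}g(A^ty+v(t))+o(\varepsilon_\nu),$$

locally uniformly with all derivatives. If $\phi_\nu\to\phi$ in the same sense, then

$$(\phi_\nu\circ F_\nu^0-\phi_\nu\circ F_\nu^v)/\varepsilon_\nu\to Z_v\phi.\tag{6}$$

Take $p$ bumps in consecutive intervals of $[-L,0]$, with fields $Z_1,\dots,Z_p$, and apply (6) backward from $\phi=Y$. This expresses $(Z_1\cdots Z_pY)(0)$ as the limit of $\varepsilon_\nu^{-p}$ times a signed sum of $2^p$ outputs. Hence it is zero.

For arbitrary bumps, $(Z_1^{r_1}\cdots Z_p^{r_p}Y)(0)$ is an exponential polynomial in each integer $r_j$, with nonzero bases. It vanishes whenever $r_1\ll\dots\ll r_p\ll0$. Such a function vanishes identically if it vanishes on a half-line. Freeing $r_1$, then $r_2$, and so on proves (i). $\square$

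### 3.3 Construction of a Linear Relation

Define the impulse responses by $T_j(l)=(A^{l-1}b)_j$ for $l\ge1$ and $T_j(l)=0$ otherwise. Each is nonnegative with sum one. Call $(i,l)$ and $(j,l')$ *twins* if $T_i(l+\cdot)=T_j(l'+\cdot)$. An agent occurs at most once in each twin class.

**Lemma 3.3.** *Let $\psi_{j,l}$ be smooth functions on $\mathbb R^m$, each a sum of bounded functions and derivatives of bounded functions. Suppose*

$$\sum_{j,l}\big[\psi_{j,l}(v_j(l))-\psi_{j,l}(0)\big]=0$$

*for all bumps $v$. Then $\Psi=\sum_{(j,l)\in\kappa}\psi_{j,l}$ is constant for every twin class $\kappa$.*

*Proof.* A scalar bump with input $w$ has the form $h_j=T_j*w$. The convolution of two nonzero sequences with supports bounded below is nonzero. So two of the forms $h\mapsto h_j(l)$ coincide exactly when their indices are twins. There is a bump equal to $\mathbf 1$ on any given finite interval, so distinct forms are never proportional.

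Choose a scalar bump $h^0$ equal to $1$ on $\kappa$. It is nonzero on finitely many other classes $\kappa_1,\dots,\kappa_n$. Choose $h^r$ equal to $1$ on $\kappa$ and $0$ on $\kappa_r$. At $v=h^0s$, take successive differences of the hypothesis along $h^0a,\dots,h^na$, where $a\in\mathbb R^m$. All classes except $\kappa$ drop out. Thus the $(n+1)$-th difference of $\Psi$ with any step $a$ vanishes. Every mollification of $\Psi$ is bounded, and hence constant. $\square$

Let $\lambda$ be a linear functional vanishing on $R_0$. Then $\lambda Z_v=0$ on $\mathcal O$. With $e_j$ the $j$-th unit vector, Lemma 3.3 shows that, for every twin class $\kappa$ and every $y\in\mathcal O$,

$$\sum_{(j,l)\in\kappa}\lambda A^{-l-1}e_j\,g_j\big(s+(A^ly)_j\big)\quad\text{is independent of }s.\tag{7}$$

The next two lemmas extend (7) from the orbit to its linear span.

**Lemma 3.4.** *Let $\delta_n$ be linear maps into $\mathbb R^m$, and suppose the numbers $\omega_0\cdot\delta_ny$ are distinct. Let finitely many distributions $\Lambda_{n,a}$ in the variable $\omega$, with $a\ge0$, satisfy*

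$$\sum_{n,a}\tau^ae^{\mathrm i\omega\cdot\delta_nD_\tau y}\Lambda_{n,a}=0$$

*near $\omega_0$ for every $\tau>0$. Then each $\Lambda_{n,a}$ vanishes near $\omega_0$.*

*Proof.* The phases $\theta_n(\tau)=\omega_0\cdot\delta_nD_\tau y$ are distinct real combinations of positive powers of $\tau$. Suppose $\sum Q_ne^{\mathrm i\theta_n}=0$ is a shortest nontrivial relation over the field generated by $\mathbb C$ and the real powers of $\tau$. Divide by the first term and differentiate. Minimality forces $(Q_2/Q_1)e^{\mathrm i(\theta_2-\theta_1)}$ to be constant. This is impossible, since the argument of $Q_2/Q_1$ converges as $\tau\to\infty$, while $|\theta_2-\theta_1|\to\infty$.

Hence the functions $\tau^ae^{\mathrm i\theta_n}$ are linearly independent. Finitely many values of $\tau$ give a coefficient matrix that is invertible at $\omega_0$, with a smooth inverse nearby. $\square$

**Lemma 3.5.** *Consider finitely many bounded analytic functions $\phi_n$ on $\mathbb R^m$ and linear maps $\delta_n$. Suppose $\sum_n\phi_n(s+\delta_ny)$ is independent of $s$ for each $y\in\mathcal O$. Let $J$ be a set of indices such that*

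$$(\delta_n-\delta_{n'})R_0=\mathbb R^m\qquad\text{whenever }n\in J,\ n'\notin J.$$

*Then $\Phi(s)=\sum_{n\in J}\phi_n(s+\delta_ny_0)$ is constant for every $y_0\in R_0$.*

*Proof.* By Lemma 3.2, the hypothesis also holds on every $D_\tau\mathcal O\subset R_0$. For $\omega\neq0$, group the indices according to the functional $\omega\cdot\delta_n$ on $R_0$. Then $J$ is a union of groups. Let $S(\omega)$ be the sum of the spaces $(\delta_n-\delta_{n'})R_0$ over pairs in one group, so that $\omega\perp S(\omega)$.

Suppose $\Phi$ is not constant. Since it is bounded, the support of its Fourier transform $\hat\Phi$ contains a nonzero point. Choose such a point $\omega_0$ with $\dim S(\omega_0)$ minimal, and put $S=S(\omega_0)$. For $\omega$ near $\omega_0$ we have $S(\omega)\subset S$. By minimality, the support of $\hat\Phi$ near $\omega_0$ lies in $S^\perp$.

Average the translates of the $\phi_n$ over growing balls in $S$, and take weak-* limits $\psi_n$ along a common sequence. These are $S$-invariant and satisfy the same relations as the $\phi_n$. Put $\Psi=\sum_{n\in J}\psi_n(\cdot+\delta_ny_0)$.

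Let $\hat\chi$ be a smooth cutoff supported close to $\omega_0$. The function $\chi*\Phi$ has compact Fourier support in $S^\perp$, so it is polynomial along $S$. Being bounded, it is $S$-invariant, and averaging leaves it unchanged. Hence $\hat\Phi=\hat\Psi$ near $\omega_0$.

By $S$-invariance, in the relations for the $\psi_n$ we may replace all the $\delta_n$ of one group at $\omega_0$ by a single representative. Choose $y$ by Lemma 3.2(iii), take the Fourier transform of the relation at $D_\tau y$, and apply Lemma 3.4. The sum of the $\hat\psi_n$ over each group vanishes near $\omega_0$. So $\hat\Psi=0$ there, a contradiction. $\square$

Twins at different times remain to be separated. Here nonnegativity of the weights enters.

**Lemma 3.6.** *If $(i,l+d)$ and $(j,l)$ are twins with $d>0$, then $y\mapsto(A^{l+d}y)_i-(A^ly)_j$ maps $R_0$ onto $\mathbb R^m$.*

*Proof.* Since $AR_0=R_0$, we may take $l=0$. Choose a counterexample with $\|T_j\|_2$ maximal. For some $\omega\ne0$, the functional

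$$\lambda y=\omega\cdot\big((A^dy)_i-y_j\big)$$

vanishes on $R_0$. We also have

$$T_j=T_i(d+\cdot)=\sum_r(A^d)_{ir}T_r .$$

Summing over time shows that this is a convex combination. It gives positive weight to $T_i\ne T_j$, because $a_{ii}>0$. By strict convexity of the squared norm, some $r$ with $(A^d)_{ir}>0$ satisfies $\|T_r\|_2>\|T_j\|_2$.

Fix any time $t$, and let $\kappa$ be the twin class of $(r,t)$. By maximality, $\kappa$ contains no counterexample. Apply (7) to $\lambda A^{t+1}$, and then apply Lemma 3.5 with $y_0=0$ and $J$ the members of $\kappa$ at time $t$. Since $T_j\neq T_r$, we find that

$$\sum_{r':\,T_{r'}=T_r}(A^d)_{ir'}\ \omega\cdot g_{r'}(s)$$

is constant. But this function increases strictly in the direction $\omega$. $\square$

**Theorem 3.1 (Discovery Modulo Linear Terms).** *Almost every realization of a probe has the following property. If two networks, from any initial states, produce the same messages for all large $k$, then they admit a weakly compatible partition.*

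*Proof.* Put $R=R_0+\mathcal K$. By Lemma 3.2, it satisfies the first three conditions in (2).

Let $\lambda$ vanish on $R$, and fix $t$. Apply (7) to $\lambda A^{t+1}$. By Lemmas 3.5 and 3.6, for every $\kappa$ and every $x\in R_0$, the sum

$$\sum_{j:\,(j,t)\in\kappa}\lambda e_j\,g_j(s+x_j)$$

is independent of $s$. Adding an element of $\mathcal K$ to $x$ shifts all these $x_j$ equally, so this holds for $x\in R$. Summing over $\kappa$ gives

$$\lambda g(x+\mathbf 1s)=\lambda g(x)\qquad(x\in R,\ s\in\mathbb R^m).\tag{8}$$

Since $g$ is bounded, the average of $g(x+\mathbf 1s)-g(\mathbf 1s)$ over $s$ in a growing ball tends to zero. Thus (8) implies $\lambda(g(x)-g(0))=0$. This is the last condition in (2), and Lemma 2.2 applies. $\square$

**Remark 3.1.** Nothing stronger holds modulo linear terms. After $\nabla f_i(0)\cdot s$ is subtracted from each $f_i(s)$, a weakly compatible partition $\pi$ becomes compatible. Then (3) preserves $R_\pi$ under every input.

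### 3.4 The Complete Invariant

The fields (5) do not involve the linear terms of the objectives. To recover those terms we use one more assumption, which still allows identical objectives.

**Assumption 3:** No two labels in the summand graph of the network have the same domain and differ by a nonzero linear function.

**Theorem 3.2 (Complete Invariant).** *For almost every realization of a probe, and for all pairs of networks that each satisfy Assumptions 1–3, the following are equivalent.*

(i) *From some initial states, the messages along the probe agree for all large $k$.*

(ii) *Whenever all agents start from one common point, the messages agree at all times under every input sequence.*

(iii) *The reduced summand graphs are isomorphic.*

*Proof.* If $\pi$ is compatible, then (3) preserves $R_\pi$ by Lemma 2.2 and the identity $bu=(I-A)\mathbf 1u$. So (iii) implies (ii), which implies (i).

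Assume (i), and let $R=R_0+\mathcal K=R_\pi$ be as in Theorem 3.1. Put

$$\gamma=g(0),\qquad\eta=-(I-A)^{-1}\gamma .$$

It suffices to prove $\eta\in R$, since then $\gamma\in R$.

Cutting each class of $\pi$ into its parts in the two networks gives an equitable partition $\pi'$. By Assumption 3, $\gamma\in R_{\pi'}$, and hence $\eta\in R_{\pi'}$. Let $\eta_C$ and $\tilde\eta_C$ be its coordinates on the two parts of a class $C$. We must show that they agree.

*Step 1: an extended system.* Let $x^0$ solve (3) from $0$ with $g-\gamma$ in place of $g$. It stays in $R$ under every input. The quotient $e(k)=(x(k)-x^0(k))/\alpha_k$ satisfies

$$e(k+1)=(A+o(1))e(k)-(1+o(1))\gamma,$$

so $e(k)\to\eta$. In the windows used for Lemma 3.2, put $z=(x-x^0)/\varepsilon_\nu-\eta$. The initial values of $(x^0,z)$ tend to zero, and

$$z(t+1)=Az(t)+c_\nu(t)-\varepsilon_\nu H(x^0(t))(z(t)+\eta)+o(\varepsilon_\nu).$$

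Here $c_\nu(t)\to0$ is independent of the state and the input, so it cancels in the differences (6). The output $Y(z+\eta)=Yx/\varepsilon_\nu$ is still $O(\varepsilon_\nu^p)$ for all $p$.

The proof of Lemma 3.2 therefore applies to the matrix $\operatorname{diag}(A,A)$ and the fields

$$(y,\zeta)\mapsto\Big(Z_v(y),\ \sum_tA^{-t-1}\big[H(A^ty+v(t))-H(A^ty)\big](A^t\zeta+\eta)\Big).$$

These are complete, because the second component is affine in $\zeta$. Their orbit $\mathcal O'$ through $0$ projects onto $\mathcal O$. On it, $Y(A^r\zeta+\eta)=0$ for all integers $r$.

*Step 2: separation.* Fix an observed agent $o$ and an integer $r$, and let $\ell=(e_o-e_{\tilde o})^\top$. For $j\in C$, the matrix function $H_C=P_{E_C}H_j$ depends only on $C$, and its Fourier support lies in $E_C$. All agents in $C$ have the same impulse response, since $\mathcal K\subset R$.

Differentiate $\ell A^{r+1}\zeta$ along the fields and apply Lemma 3.3. For every twin class $\kappa$ and every $(y,\zeta)\in\mathcal O'$, the function

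$$\sum_{C\times\{l\}\subset\kappa}H_C\big(s+(A^ly)_C\big)\sum_{j\in C}(\ell A^{r-l})_j\big(\eta_j+(A^l\zeta)_j\big)\tag{9}$$

is independent of $s$. By Lemma 3.2(ii), the same holds at $(D_\tau y,D_\tau\zeta)$.

Near a frequency $\omega_0\ne0$, only terms with $\omega_0\in E_C$ contribute to the Fourier transform of (9). Their phases $\omega_0\cdot(A^ly)_C$ are distinct functionals on $R_0$. For different $l$, this is Lemma 3.6. For equal $l$, they are distinct on $R$ and agree on $\mathcal K$.

Choose $y$ by Lemma 3.2(iii), lift it to $\mathcal O'$, and apply Lemma 3.4. Since $D_\tau\zeta$ contains only positive powers of $\tau$, the terms with $a=0$ and $l=0$ show that $H_C\xi$ has Fourier support in $\{0\}$, where

$$\xi=\sum_{j\in C}(\ell A^r)_jP_{E_C}\eta_j .$$

Thus $t\mapsto\xi^\top H_C(t\xi)\xi$ is a nonnegative polynomial. It is integrable because gradients are bounded, so it is zero. Strict convexity gives $\xi=0$.

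*Step 3: conclusion.* We have $\xi=\rho\,\eta_C-\tilde\rho\,\tilde\eta_C$, where

$$\rho=\sum_{j\in C}(A^r)_{oj},\qquad\tilde\rho=\sum_{j\in C}(A^r)_{\tilde oj}.$$

These numbers are equal because $YA^rR=0$. By Assumption 1, they are positive for some $o$ and some $r\ge0$. Hence $\eta_C=\tilde\eta_C$. $\square$

### 3.5 What Is Revealed and What Stays Private

**Corollary 3.1.** *Suppose the $N$ objectives of a network are indecomposable and no two differ by an affine function. Almost surely, every network consistent with its messages has at least $N$ regular agents. If it has exactly $N$, it is the true network, up to additive constants and the names of the unobserved agents.*

*Proof.* Each class given by Theorem 3.1 has subspace $\mathbb R^m$. It contains exactly one true agent and at least one agent of the other network. If both networks have $N$ agents, the classes are pairs. Then both satisfy Assumption 3, and Theorem 3.2 applies. $\square$

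**Remark 3.2.** Once the network is known, simulating (1) reproduces every agent's estimates and gradients with exponentially decaying error. Indecomposability is automatic for $m=1$. A logistic loss is indecomposable unless its nonzero features fall into two mutually orthogonal groups.

For decomposable objectives there is an ambiguity beyond the merging of identical vertices. A *quantum permutation* is a square block matrix $U=(U_{ji})$ of orthogonal projections whose block rows and block columns sum to $I$. It is an orthogonal matrix, and distinct blocks in one row or column have orthogonal ranges. In the next theorem, $A_1$ and $A_2$ are the weight matrices of the two networks.

**Theorem 3.3 (Quantum Ambiguity).**

(i) *Suppose two networks have isomorphic reduced summand graphs and neither has a repeated label. Then $UA_1=A_2U$ for a quantum permutation $U$. The map $x\mapsto Ux$ carries every run of the first network to a run of the second with the same messages.*

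(ii) *This occurs for two networks satisfying Assumptions 1–3 whose communication graphs are connected, undirected and non-isomorphic. They have 26 agents, including the malicious one, and positive definite doubly stochastic weights.*

*Proof.* For (i), a compatible partition $\pi$ pairs the vertices of the two summand graphs. Let $U_{ji}$ be the sum of the $P_E$ for which $(i,E)$ in the first is paired with $(j,E)$ in the second. Then $U$ is a quantum permutation and $R_\pi$ is its graph. Lemma 2.2 gives both claims.

For (ii), we use Results 2 and 3 of [12] and the example accompanying them. They provide non-isomorphic graphs on 24 vertices whose adjacency matrices are intertwined by a quantum permutation with complex $d\times d$ blocks, for some finite $d$. Regard the blocks as real projections on $\mathbb R^m$, where $m=2d$.

Add to each graph an observed agent adjacent to all 24 vertices, and extend $U$ by an identity block. Attach the malicious agent to the observed agent only. Use the weights $I-\mathcal L/52$, where $\mathcal L$ is the graph Laplacian.

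Applying the intertwining relation to $\mathbf 1s$ shows that $U_{ji}\ne0$ only if $i$ and $j$ have equal degrees. Hence $UA_1=A_2U$. Choose distinct positive numbers $c_{ij}$ and put

$$f_i(s)=\sum_jc_{ij}\sqrt{1+|U_{ji}s|^2},\qquad\tilde f_j(s)=\sum_ic_{ij}\sqrt{1+|U_{ji}s|^2}.$$

Assumptions 1 and 2 hold. Within either network, the Hessians at $0$ of different agents have disjoint spectra. So no label is repeated, even modulo linear functions. Finally, $U_{ji}(Ux)_j=U_{ji}x_i$ gives

$$\nabla\tilde f_j((Ux)_j)=\sum_iU_{ji}\nabla f_i(x_i).$$

The graph of $U$ therefore satisfies (2) and contains $g(0)$, so it defines a compatible partition. $\square$

## 4 The Projected Asynchronous Algorithm

The algorithm proposed in [3] is

$$x_i(k+1)=P_X\Big(\sum_ja_{ij}x_j(k)+b_iu(k)-\alpha_i(k)\nabla f_i(x_i(k))\Big).\tag{10}$$

Here $P_X$ is the projection onto a compact convex set $X$. The stepsize $\alpha_i(k)$ equals $1/r$ if $k$ is the $r$-th private update time of agent $i$, and is zero if $k$ is not an update time. We keep the condition used in [3] for convergence.

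**Assumption 4:** For some $T$, each agent $i$ updates the same number $t_i\ge1$ of times in every interval $[rT,(r+1)T)$.

The malicious agent knows neither $T$ nor the update times, which need not be periodic.

**Theorem 4.1.** *Consider a probe that eventually stays in a compact subset of the interior of $X$. Almost surely, the following holds for all pairs of networks whose weight matrices have only positive real eigenvalues, all initial states, and all update times satisfying Assumption 4.*

*If the messages under (10) agree for all large $k$, then the networks admit a weakly compatible partition. If in addition all regular agents are observed, and neither network has a repeated label modulo linear functions, then the weights and all gradient maps $\nabla f_i$ coincide.*

*Proof.* We may use a common $T$ for both networks. The proof of Theorem 3.1 changes in four places.

*Step 1: the projection.* Let $Q\subset\operatorname{int}X$ be a compact convex set that eventually contains $u(k)$. The vector of distances from the estimates to $Q$ satisfies $d(k+1)\le Ad(k)+O(1/k)$, both before and after projection. These distances tend to zero, so the projection is eventually inactive. We work with the unprojected recursion from now on.

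*Step 2: Lemma 3.1.* Require $T\le M$, and make the stepsizes on $[K,2K]$ part of the model. They are determined by the update counts at time $K$ and the later update pattern. There are at most $(K+1)^M2^{M(K+1)}$ possibilities. The number of models remains $e^{O(K)}$, so the proof is unchanged.

*Step 3: Lemma 3.2.* Take $\varepsilon_\nu=1/k_\nu$. Along a subsequence, the stepsize matrices in a window, divided by $\varepsilon_\nu$, converge to diagonal matrices $B_{-L},\dots,B_{-1}$ with $i$-th entries in $\{0,T/t_i\}$.

Call such a finite sequence *admissible* if it arises with initial states tending to zero and with outputs $O(\varepsilon_\nu^p)$ for all fixed words and all $p$. There are admissible sequences of every length. Their suffixes are admissible, as one sees by feeding zero inputs first. König's lemma gives a sequence $(B_t)_{t<0}$ all of whose finite suffixes are admissible. Let $(B^*_t)_{t\in\mathbb Z}$ be a limit of its shifts $(B_{t+r})_t$ as $r\to-\infty$.

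Insert $B_t^*$ after $A^{-t-1}$ in (5), and define $\mathcal O$ using all conjugates $Z_v^r=A^{-r}Z_v(A^r\cdot)$. Each finite block of $B^*$ occurs in $B$ at infinitely many positions. By (6), $(Z_1^{r_1}\cdots Z_p^{r_p}Y)(0)$ vanishes when the $r_j$ are such positions and $r_1\ll\dots\ll r_p\ll0$.

These exponential polynomials now have positive bases. A nonzero one has only finitely many integer zeros. So the $r_j$ can again be freed in turn, and Lemma 3.2 holds.

*Step 4: the linear relation.* Each term of (7) acquires the nonnegative factor $(B_l^*)_{jj}$. In Lemma 3.6, choose $t$ with $(B^*_t)_{rr}>0$; the final sum is then still strictly increasing. In place of (8), we obtain

$$\lambda B_t^*g(x+\mathbf 1s)=\lambda B_t^*g(x)\qquad\text{for every }t.$$

By Assumption 4, the time averages of $B_t^*$ tend to $I$. Averaging recovers (8), and the first assertion follows.

Under the additional hypotheses, each class pairs a vertex with its observed counterpart. Equitability then gives equal weights. Choose $t$ sufficiently negative with $(B_t)_{ii}>0$, and steer the limiting state at time $t$ to $\mathbf 1s$. Comparing the outputs at times $t$ and $t+1$ gives

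$$(B_t)_{ii}\,g_i(s)=(B_t)_{\tilde\imath\tilde\imath}\,g_{\tilde\imath}(s)\qquad\text{for all }s.$$

The difference $g_i-g_{\tilde\imath}$ is constant and $g_i$ is not. So the two factors agree, and $g_i=g_{\tilde\imath}$. $\square$

In particular, for objectives as in Corollary 3.1 and weights with positive eigenvalues, the smallest network consistent with the messages of (10) has the true graph, the true weights, and the true objectives up to affine terms.

## 5 Conclusion

Under Assumptions 1–3, the reduced summand graph is a complete invariant of what the distributed subgradient algorithm reveals to a malicious agent. One dithered run determines it, and from a common initial point no input distinguishes two networks that share it. What can remain private is the multiplicity of equivalent summands and the way summands are grouped into agents. For weights with positive eigenvalues, private update times and projection leave the invariant exposed modulo linear terms.

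Several cases remain open: linear terms without Assumption 3 or under (10) with unobserved agents, singular weight matrices, constant stepsizes and nonsmooth objectives. It would also be useful to know how much precision a reconstruction requires.
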